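# Multi-Round Matchings Beyond Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

When desks or classrooms are shared over $k$ rounds, an agent's benefit depends on the number of rounds in which it is matched. Trabelsi, Adiga, Kraus, Ravi and Rosenkrantz showed that the total benefit can be maximized efficiently if all benefit functions have diminishing returns. We extend their theorem to an approximation guarantee for all non-decreasing benefit functions that vanish at zero.

If every increment of a benefit function is at least $\gamma$ times every later increment, a greedy algorithm achieves the ratio $\alpha\in(0,1]$ given by $(1-\alpha)e^{\alpha}=1-\gamma$. The earlier theorem is the case $\gamma=1$. When $k$ is part of the input, this ratio is optimal for every rational $\gamma\in(0,1)$ unless P = NP. In the same sense, the algorithm is optimal for every family of benefit functions with two closure properties. A local search algorithm retains the factor $\alpha$, up to a small additive error, when individual assignments also carry rewards or costs. With no bound on the growth of the increments, we obtain the ratio $1/\sqrt k$, whose exponent is optimal unless P = NP.

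## 1 Introduction

Offices, classrooms and farm equipment are often shared over time. Trabelsi et al. (2023) model such sharing by a sequence of $k$ matchings between agents and compatible resources. Each agent names the rounds it can attend, and its benefit depends on how many of them it receives. Maximizing the sum of the benefits is called the **MaxTB-MRM** problem. Their main theorem solves it in polynomial time when the benefit functions are monotone and have diminishing returns. They also show that maximizing the number of fully satisfied agents (**MaxSA-MRM**) is NP-hard, and they ask for approximation algorithms.

Diminishing returns can fail in many ways. A first day in a lab may be valuable, a second less so, and a third may allow an experiment to be completed. Such a benefit function is neither concave nor convex. We determine how much an efficient algorithm must lose as returns are allowed to increase.

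**Summary of contributions.** Benefit functions are non-decreasing and vanish at zero. All optimality statements assume that P ≠ NP and that $k$ is part of the input.

*(a) An algorithm for all benefit functions.* We attach an explicit index $\kappa(\mu)\le 1$ to each benefit function $\mu$. A greedy algorithm collects at least the optimal total in which each agent's benefit is discounted by its own index. Concave functions have index 1, so this contains the theorem of Trabelsi et al. The key step bounds the loss on an arbitrary function by the loss on a convex function extracted from it. The resulting ratio is optimal for every *closed* family (Section 3.3).

*(b) The exact threshold for approximately diminishing returns.* Suppose each increment is at least $\gamma$ times every later one. Applying the earlier algorithm to concave majorants guarantees the ratio $\gamma$. We show that the optimal ratio is the root $\alpha(\gamma)$ of $(1-\alpha)e^\alpha=1-\gamma$, which lies between $\sqrt\gamma$ and $\sqrt{2\gamma}$. For example, $\alpha(0.5)\approx0.77$ and $\alpha(0.1)\approx0.39$.

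*(c) Unrestricted growth.* We give a $1/\sqrt k$-approximation for all benefit functions. This covers MaxSA-MRM, and the exponent is optimal.

*(d) Rewards and costs.* Suppose that each assignment of a resource to an agent in a round also has a weight of either sign. A local search algorithm keeps the factor $\alpha(\gamma)$ on the benefits and the factor 1 on the weights, up to an additive error.

| Setting | Ratio achieved | NP-hard ratio |
|---|---|---|
| Closed family $\mathcal F$ | $\kappa(\mathcal F)$ | $\kappa(\mathcal F)+\varepsilon$, if $\kappa(\mathcal F)<1$ |
| $\gamma$-diminishing returns, $\gamma<1$ | $\alpha(\gamma)$ | $\alpha(\gamma)+\varepsilon$ |
| The same, with non-negative weights | $\alpha(\gamma)-\varepsilon$ | $\alpha(\gamma)+\varepsilon$ |
| Growth of order $d\ge2$ | $1/d$ | $1/d+\varepsilon$ |
| All benefit functions | $k^{-1/2}$ | $k^{-1/2+\varepsilon}$ |

*Table 1: Overview of the results.*

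## 2 Related Work

Repeated matchings with other objectives are studied by Caragiannis and Narang (2022) and by Lim, Neoh and Teh (2025). Greedy maximization of separable concave functions over polymatroids is classical (Federgruen and Groenevelt 1986). Exact algorithms are known for weighted subgraph problems whose sets of allowed degrees have gaps of length at most one (Dudycz and Paluch 2018; Kobayashi 2022; Shao and Xu 2027). Our concern is with benefit functions for which exact optimization is NP-hard.

The closest work in technique is that of Cardinal and Dumeunier (2008). They analyze the greedy set cover algorithm through sums $\sum_j f(j)/j$, and they prove it optimal for maximizing sums of powers of the part sizes. Their hardness proof uses the set systems of Feige (1998) and Feige, Lovász and Tetali (2004). Our Lemma 4.10 is a direct adaptation of that proof. The new difficulty here is algorithmic: increments may rise and fall repeatedly, so an agent acquires its rounds in several blocks.

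The parameter $\gamma$ is the diminishing-return ratio, studied under a cardinality constraint by Kuhnle et al. (2018). Sviridenko, Vondrák and Ward (2014) give the ratio $1-c$ for monotone functions of curvature $c$ over a matroid. They also give a joint guarantee for a submodular function plus a linear one, which is the model for our Theorem 5.1. Local search on an auxiliary potential is used there and by Filmus and Ward (2014); our potential is different. Square-root thresholds are familiar from single-minded auctions (Lehmann, O'Callaghan and Shoham 2002). That bound involves the number of items, which here would be $k$ times the number of resources.

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**Agents, resources and rounds.** A bipartite compatibility graph $G$ with edge set $E$ joins $n$ agents to $m$ resources. Agent $i$ has permissible rounds $K_i\subseteq\{1,\dots,k\}$ and a demand $\rho_i$ with $1\le\rho_i\le|K_i|$. A *solution* $\mathcal M=(M_1,\dots,M_k)$ is a sequence of matchings of $G$ in which agent $i$ is matched in $\ell_i(\mathcal M)\le\rho_i$ rounds, all from $K_i$. A vector is *feasible* if it equals $\ell(\mathcal M)$ for some solution. We write $|a|=\sum_i a_i$ and $v_+=\max(v,0)$.

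**Benefit functions.** A *benefit function* is a non-decreasing map $\mu:\{0,\dots,\rho\}\to\mathbb Q$ with $\mu(0)=0$, given as a table. We extend it to $[0,\rho]$ by linear interpolation. Its increments and slopes are
$$\delta(z)=\mu(z)-\mu(z-1),\qquad \sigma(x,z)=\frac{\mu(z)-\mu(x)}{z-x}.$$
The total benefit is $\mathbb B(\mathcal M)=\sum_i\mu_i(\ell_i(\mathcal M))$.

**The flow network.** Join a source to each agent $i$ by an arc of capacity $\rho_i$. Add unit arcs $i\to(i,\tau)$ for $\tau\in K_i$, unit arcs $(i,\tau)\to(j,\tau)$ for each resource $j$ compatible with $i$, and a unit arc from each $(j,\tau)$ to a sink. Solutions correspond to integral flows, and $\ell_i$ is the flow on the source arc of $i$.

### 3.2 Multi-round Matching Problems

**MaxTB-MRM**

*Instance:* $G$, $k$, and the data $K_i,\rho_i,\mu_i$ of each agent.

*Requirement:* Find a solution maximizing $\mathbb B(\mathcal M)$.

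MaxSA-MRM is the case where $\mu_i(\rho_i)=1$ and all other values are 0.

**Weighted MaxTB-MRM**

*Instance:* As above, with a rational weight $w(i,j,\tau)$ for each compatible pair and round.

*Requirement:* Maximize $w(\mathcal M)+\mathbb B(\mathcal M)$, where $w(\mathcal M)$ is the total weight of the assignments made.

### 3.3 Measuring Increasing Returns

For $\gamma\in(0,1]$, a benefit function has **$\gamma$-diminishing returns** if $\delta(z)\ge\gamma\,\delta(z')$ whenever $z<z'$. For an integer $d\ge1$, it has **growth of order $d$** if $\delta(z)/(z^d-(z-1)^d)$ is non-increasing. Both $\gamma=1$ and $d=1$ express ordinary diminishing returns.

**Definition 3.1.** Take integers $0\le b<y\le\rho$. Let $\check\mu$ be the greatest convex minorant of $\mu$ on $[b,y]$. Its first slope is
$$s=s(b,y)=\min_{b<z\le y}\sigma(b,z).$$
If $h=\mu(b)-sb\ge0$, the function
$$\nu(z)=\begin{cases}sz,&0\le z\le b,\\ \check\mu(z)-h,&b\le z\le y\end{cases}$$
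is called a **core** of $\mu$.

A core is a convex benefit function, and $\nu(y)+h=\mu(y)$. The choice $b=0$ always gives a core. For a convex benefit function $\nu$ on $[0,y]$, put
$$\Lambda(\nu)=\frac1{\nu(y)}\int_0^y\frac{\nu(u)}u\,du,$$
with $\Lambda(\nu)=1$ if $\nu$ is zero. Since $\nu(u)/u$ is non-decreasing,
$$\Lambda(\nu)\,\nu(y)\le\sum_{z=1}^y\frac{\nu(z)}z\le\nu(y).\tag{1}$$
The **index** $\kappa(\mu)$ is the minimum of $\Lambda$ over the cores of $\mu$. For a family $\mathcal F$, let $\kappa(\mathcal F)=\inf_{\mu\in\mathcal F}\kappa(\mu)$.

**Definition 3.2.** A **$q$-stretch** of a convex benefit function $\nu$ on $[0,y]$ is a convex benefit function $\nu_q$ on $[0,qy]$ such that, for some $c>0$, $\nu_q(qz)=c\,\nu(z)$ for $z=0,\dots,y$. A family is **closed** if:

1. it contains the cores of its members; and
2. for each convex member and every integer $q\ge1$, it contains a $q$-stretch of that member, computable in time polynomial in $q$.

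Stretching divides rounds into shorter ones. Taking cores never makes returns increase faster (Lemma 4.7). In particular, the functions with $\gamma$-diminishing returns form a closed family.

## 4 Maximizing Total Benefit

### 4.1 An Efficient Algorithm for Arbitrary Benefit Functions

The algorithm is shown in Figure 1. It maintains the number $a_i$ of rounds promised to agent $i$, together with an upper limit $u_i$. The prices are used only in the analysis.

> 1. Set $a_i=0$ and $u_i=\rho_i$ for all $i$.
> 2. While some agent has $a_i<u_i$, choose an agent $i$ and a level $z$ with $a_i<z\le u_i$ that maximize $p=\sigma_i(a_i,z)$.
>    - If replacing $a_i$ by $z$ keeps $a$ feasible, *accept*: give the levels $a_i+1,\dots,z$ of agent $i$ the price $p$, and set $a_i=z$.
>    - Otherwise, *reject*: give its levels $z,\dots,u_i$ the price $p$, and set $u_i=z-1$.
> 3. Return a solution $\mathcal M$ with $\ell(\mathcal M)=a$.

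*Figure 1: Steps of Alg-Greedy.*

**Theorem 4.1.** *For arbitrary benefit functions and every solution $\mathcal M^*$, the output of Alg-Greedy satisfies*
$$\mathbb B(\mathcal M)\ge\sum_{i=1}^n\kappa(\mu_i)\,\mu_i(\ell_i(\mathcal M^*)).$$

The convex minorant of a concave function on an interval is its chord. All cores of a concave function are therefore linear, and its index is 1. Thus the output is optimal under diminishing returns.

We prove the theorem through four lemmas. The first is a standard polymatroid property.

**Lemma 4.2.** *A non-negative integer vector below a feasible vector is feasible. If $a$ and $y$ are feasible and $|a|<|y|$, then some coordinate with $a_i<y_i$ can be raised by one without losing feasibility.*

*Proof.* For the first claim, delete assignments. For the second, recall that the sets of nodes $(i,\tau)$ that can be matched simultaneously form a transversal matroid. Choose independent sets $A$ and $Y$ with count vectors $a$ and $y$ so that $|A\cap Y|$ is largest. Some $v\in Y\setminus A$ can be added to $A$; let $i$ be its agent. If $a_i\ge y_i$, then $A\setminus Y$ contains a node of agent $i$. Replacing that node by $v$ would enlarge $A\cap Y$. Hence $a_i<y_i\le\rho_i$. ∎

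Each level $z$ of agent $i$ receives exactly one price $\pi_i(z)\ge0$. Put $P_i(y)=\sum_{z=1}^y\pi_i(z)$. The prices of an accepted block sum to the benefit it adds, so $P_i(a_i)=\mu_i(a_i)$ at all times.

**Lemma 4.3.** *The value of $p$ never increases during the run.*

*Proof.* A rejection only removes candidates. Suppose that a step from $a_i$ to $z$ is accepted, and let $z<z'\le u_i$. The slope $\sigma_i(a_i,z')\le p$ is a weighted average of $\sigma_i(a_i,z)=p$ and $\sigma_i(z,z')$. Hence $\sigma_i(z,z')\le p$. ∎

**Lemma 4.4.** *For every feasible $y$, we have $\mathbb B(\mathcal M)\ge\sum_iP_i(y_i)$.*

*Proof.* Fix $p\ge0$. The iterations with price above $p$ form an initial part of the run. Let $a$ and $u$ be the vectors at the end of this part.

By Lemma 4.2, there is a feasible $v$ with $|v|\ge|y|$ and $a_i\le v_i\le\max(a_i,y_i)$ for all $i$. Also $v_i\le u_i$, since otherwise $v$ would dominate a vector rejected as infeasible. Therefore
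$$|y|-\sum_i\big(\min(u_i,y_i)-a_i\big)_+\le|a|.$$
The left side counts the pairs $(i,z)$ with $z\le y_i$ and $\pi_i(z)>p$. The right side counts the accepted levels with price above $p$. Integrating over $p\ge0$ proves the lemma. ∎

The next lemma handles increments that both rise and fall.

**Lemma 4.5.** *For each agent $i$ and each $1\le y\le\rho_i$, some core $\nu$ of $\mu_i$ on $[0,y]$ satisfies*
$$P_i(y)\ge\mu_i(y)-\nu(y)+\sum_{z=1}^y\frac{\nu(z)}z.$$

*Proof.* We omit the subscript $i$. Call the successive values $0=x_0<\dots<x_r=a$ of $a_i$ the *stops*. By Lemma 4.3, the slopes $p_j=\sigma(x_{j-1},x_j)$ are non-increasing.

If $x_{j-1}<y\le x_j$ for some $j$, the greedy choice gives $p_j\ge\sigma(x_{j-1},y)$. Then $P(y)\ge\mu(y)$, and by (1) any core on $[0,y]$ will do. So assume $y>a$, and define
$$b=\begin{cases}a,&\text{if }r=0\text{ or }s(a,y)\le p_r,\\ x_{r-1},&\text{otherwise.}\end{cases}$$
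Let $s=s(b,y)$. In the second case, $s\le\sigma(b,a)=p_r$. So in both cases, every accepted step ending at or before $b$ has slope at least $s$. Hence
$$\mu(b)-\mu(x)\ge s(b-x)\quad\text{for every stop }x\le b.\tag{2}$$
Taking $x=0$ shows that $(b,y)$ defines a core $\nu$, with $h=\mu(b)-sb\ge0$.

For $b<z\le y$ we have $\mu(z)-\mu(b)\ge\nu(z)-\nu(b)$. Adding (2) and using the convexity of $\nu$ gives
$$\sigma(x,z)\ge\frac{\nu(z)-\nu(x)}{z-x}\ge\frac{\nu(z)}z\quad\text{for every stop }x\le b.\tag{3}$$

We claim that each $z$ with $b<z\le y$ satisfies $\pi(z)\ge\sigma(x,z)$ for some stop $x\le b$.

- If $z\le a$, then $b=x_{r-1}$ and $\pi(z)=p_r\ge\sigma(b,z)$.
- If $z>a$, then $z$ was a candidate in the iteration that priced it. Thus $\pi(z)\ge\sigma(x,z)$ for the stop $x$ held at that time. This suffices unless $x=a>b$. In that case $\sigma(a,z)\ge s(a,y)>p_r=\sigma(b,a)$, and so $\sigma(a,z)\ge\sigma(b,z)$.

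By the claim and (3),
$$P(y)\ge\mu(b)+\sum_{z=b+1}^y\frac{\nu(z)}z=h+\sum_{z=1}^y\frac{\nu(z)}z.$$
Since $h=\mu(y)-\nu(y)$, the lemma follows. ∎

*Proof of Theorem 4.1.* Lemma 4.5, inequality (1) and $\mu_i(y)\ge\nu(y)$ give $P_i(y)\ge\kappa(\mu_i)\mu_i(y)$. This also holds for $y=0$. Now apply Lemma 4.4 to $\ell(\mathcal M^*)$. ∎

**Proposition 4.6.** *Alg-Greedy uses $O(nk^3(n+m+|E|))$ arithmetic operations.*

*Proof.* Each iteration lowers $\sum_i(u_i-a_i)$, so there are at most $nk$ iterations. Each scans at most $nk$ candidates. It then tests feasibility by at most $k$ augmenting path searches from the current flow, in a network of size $O(k(n+m+|E|))$. ∎

### 4.2 Approximately Diminishing Returns

Write $\nu'(z)=\nu(z)-\nu(z-1)$.

**Lemma 4.7.** *Let $\nu$ be a core of $\mu$, and suppose $\nu'(z)<\nu'(z')$. Then there are integers $z\le x<x'\le z'$ with $\delta(x)\le\nu'(z)$ and $\delta(x')\ge\nu'(z')$.*

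*Proof.* Let $x$ be the last index with $\nu'(x)=\nu'(z)$, and let $x'$ be the first with $\nu'(x')=\nu'(z')$. Both $x$ and $x'-1$ are corners of $\nu$. They exceed $b$, since $\nu$ is linear on $[0,b+1]$. Thus $\check\mu=\mu$ at these two points, while $\check\mu\le\mu$ at $x-1$ and $x'$. Subtracting gives both inequalities. ∎

The function $(1-\alpha)e^\alpha$ decreases from 1 to 0 on $[0,1]$. Let $\alpha(\gamma)$ be the point where it equals $1-\gamma$. The expansion $\gamma=\sum_{j\ge2}(j-1)\alpha^j/j!$ shows that $\alpha^2/2\le\gamma\le\alpha^2$.

**Theorem 4.8.** *If $\mu$ has $\gamma$-diminishing returns, then $\kappa(\mu)\ge\alpha(\gamma)$. If $\mu$ has growth of order $d$, then $\kappa(\mu)\ge1/d$.*

*Proof.* By Lemma 4.7, cores inherit either property. Let $\nu$ be a nonzero core.

In the first case, rescale $\nu$ so that its domain is $[0,1]$ and its largest slope is 1. Put $V=\nu(1)$. Then $\nu(u)\ge\gamma u$ and $\nu(u)\ge V-1+u$. With $\alpha=\alpha(\gamma)$ and $\theta=e^{-\alpha}$,
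$$\int_0^1\frac{\nu(u)}u\,du\ge\gamma\theta+\int_\theta^1\Big(1-\frac{1-V}u\Big)du=1-(1-\gamma)\theta-\alpha(1-V)=\alpha V.\tag{4}$$

In the second case, $\nu(z)/z^d$ is non-increasing on the positive integers. So $\nu(u)\ge(u/y)^d\nu(y)$ at integers, and hence on all of $[0,y]$ because $u^d$ is convex. Integrating gives $\Lambda(\nu)\ge1/d$. ∎

### 4.3 Unrestricted Growth and MaxSA-MRM

**Theorem 4.9.** *MaxTB-MRM with arbitrary benefit functions has a polynomial-time $1/\sqrt k$-approximation algorithm.*

*Proof.* Let $(M_1^*,\dots,M_k^*)$ be optimal, with count vector $y$. All sums below are over agents with $y_i\ge1$. Keeping only the term $z=y_i$ in Lemma 4.5 gives $P_i(y_i)\ge\mu_i(y_i)/y_i$. So Alg-Greedy earns at least $\sum_i\mu_i(y_i)/y_i$.

For a second solution, give agent $i$ the weight $\mu_i(\rho_i)$ and find a maximum weight matching of $G$. Each matched agent uses its resource in $\rho_i$ permissible rounds. This earns at least the average weight of the $M_\tau^*$, which is at least $\sum_i y_i\mu_i(y_i)/k$.

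Since $\frac12(1/y_i+y_i/k)\ge1/\sqrt k$, the better of the two solutions has the required value. ∎

### 4.4 Hardness of Improving the Ratios

**Lemma 4.10.** *Fix $\varepsilon>0$, a nonzero convex benefit function $\nu$, and stretches $\nu_q$ computable in time polynomial in $q$. It is NP-hard to approximate MaxTB-MRM within $\Lambda(\nu)+\varepsilon$, even with one resource and with all agents using the same function $\nu_q$.*

**Proof idea:** Rounds represent the elements of a hard coverage instance, and agents represent its sets. The full proof is in Section A of the supplement.

**Theorem 4.11.** *Let $k$ be part of the input, and fix $0<\varepsilon<1/2$. Even with one resource, each of the following ratios is NP-hard to achieve:*

1. *$\kappa(\mathcal F)+\varepsilon$, for any closed family $\mathcal F$ with $\kappa(\mathcal F)<1$;*
2. *$\alpha(\gamma)+\varepsilon$, for $\gamma$-diminishing returns with rational $\gamma\in(0,1)$;*
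3. *$1/d+\varepsilon$, for growth of order $d\ge2$;*
4. *$k^{-1/2+\varepsilon}$, for MaxSA-MRM.*

*Proof.* (1) Apply Lemma 4.10 to a core whose value of $\Lambda$ is sufficiently close to $\kappa(\mathcal F)$.

(2) Equality holds in (4) for $\nu(u)=\gamma u+(1-\gamma)(u-\theta)_+$. Move $\theta$ to a nearby rational number, and rescale the domain so that the corner is an integer. Apply Lemma 4.10, stretching by linear interpolation.

(3) Take $\nu(z)=z^d$ on $\{0,\dots,y\}$, with stretches $z^d$ on $\{0,\dots,qy\}$. As $y$ grows, $\Lambda(\nu)$ tends to $1/d$.

(4) We use the standard reduction from independent set. Given a graph with $n$ vertices, none isolated, create a round for each edge and an agent for each vertex. Each agent demands all of its incident edges. The sets of agents that can be satisfied together are exactly the independent sets. Since $k\le n^2$, the stated ratio would approximate independent set within $n^{1-2\varepsilon}$, which is NP-hard (Håstad 1999; Zuckerman 2007). ∎

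## 5 Assignments with Rewards and Costs

### 5.1 An Algorithm for Weighted MaxTB-MRM

Weights let agents prefer particular rooms or days, and they can also model usage costs. The value of a solution then depends on more than its count vector, and we use a different algorithm. We discard agents with no compatible resource and put $U=\max_i\mu_i(\rho_i)$.

**Theorem 5.1.** *Suppose each $\mu_i$ has $\gamma_i$-diminishing returns. For arbitrary rational weights, one can find, in time polynomial in the input size and $1/\varepsilon$, a solution $\mathcal M$ such that every solution $\mathcal M^*$ satisfies*
$$w(\mathcal M)+\mathbb B(\mathcal M)\ge w(\mathcal M^*)+\sum_i\alpha(\gamma_i)\,\mu_i(\ell_i(\mathcal M^*))-\varepsilon U.$$

With non-negative weights the optimum is at least $U$, so the ratio is at least $\min_i\alpha(\gamma_i)-\varepsilon$. Theorem 4.11 shows that the factor $\alpha$ cannot be raised.

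**Definition 5.2.** For $\lambda\in[0,1]$, a **$\lambda$-certificate** for $\mu$ consists of:

- a function $\Psi$ on $\{0,\dots,\rho\}$ with $\lambda\mu\le\Psi\le\mu$; and
- for each $a\le\rho$, a non-negative convex function $C_a$ on $\{0,\dots,a\}$ with $C_a(0)=0$ and
$$\Psi(a)-\Psi(x)\le C_a(a-x)\le\mu(a)-\lambda\mu(x)\qquad(0\le x\le a).\tag{5}$$

These conditions are linear in $\lambda$, $\Psi$ and the $C_a$. A certificate with the largest $\lambda$ can therefore be found by a linear program of polynomial size.

**Lemma 5.3.** *A function with $\gamma$-diminishing returns has an $\alpha(\gamma)$-certificate.*

**Proof idea:** We reduce to functions with increments in $[\gamma,1]$ and define $\Psi$ by a recurrence. The full proof is in Section B of the supplement.

> 1. Compute a certificate $(\lambda_i,\Psi_i,C_{i,\cdot})$ with the largest $\lambda_i$ for each agent. Start with a solution $\mathcal M$ maximizing $w$.
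> 2. Let $a=\ell(\mathcal M)$. A *move* is a solution $\mathcal M'$ whose count vector $a'$ exceeds $a$ in at most one coordinate. Its *score* is
> $$w(\mathcal M')-w(\mathcal M)+\sum_{i:\,a_i'>a_i}\big(\Psi_i(a_i')-\Psi_i(a_i)\big)-\sum_{i:\,a_i'<a_i}C_{i,a_i}(a_i-a_i').$$
> 3. If some move has score above $\varepsilon U/(n+1)$, replace $\mathcal M$ by it and return to Step 2. Otherwise, output $\mathcal M$.

*Figure 2: Steps of Alg-Local.*

### 5.2 Analysis

**Lemma 5.4.** *Alg-Local runs in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Fix the agent whose count rises, if there is one, and fix its new count. Finding the best move is then a minimum cost flow problem with convex costs on the source arcs. There are at most $nk+1$ such choices.

By (5), a move raises $w(\mathcal M)+\sum_i\Psi_i(\ell_i(\mathcal M))$ by at least its score. The initial solution maximizes $w$, so this potential can rise by at most $nU$ in total. Hence there are at most $n(n+1)/\varepsilon$ moves. ∎

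*Proof of Theorem 5.1.* Let $a$ be the count vector of the output, and let $y=\ell(\mathcal M^*)$. Add a return arc from the sink to the source. Decompose the difference of the two flows into simple unit cycles whose directions agree with that difference. Adding any subset of these cycles to the flow of $\mathcal M$ gives a solution, because each arc stays between its two flow values.

A simple cycle visits the source at most once, so it raises the count of at most one agent. Group the cycles by the agent they raise, with one further group for those that raise none. Each of these at most $n+1$ groups gives a move, and the group of agent $i$ raises its count to $y_i$.

If $y_i<a_i$, the losses of agent $i$ in the different groups sum to $a_i-y_i$. A convex function vanishing at 0 is superadditive, so the charges for these losses sum to at most $C_{i,a_i}(a_i-y_i)$. The scores of the moves therefore sum to at least
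$$w(\mathcal M^*)-w(\mathcal M)+\sum_{y_i>a_i}\big(\Psi_i(y_i)-\Psi_i(a_i)\big)-\sum_{y_i\le a_i}C_{i,a_i}(a_i-y_i).$$
By Definition 5.2, this is at least
$$w(\mathcal M^*)-w(\mathcal M)+\sum_i\big(\lambda_i\mu_i(y_i)-\mu_i(a_i)\big).$$
At termination the scores sum to at most $\varepsilon U$. Lemma 5.3 gives $\lambda_i\ge\alpha(\gamma_i)$, which completes the proof. ∎

## 6 Directions for Future Work

Our hardness results let the number of rounds grow, and the best ratios for a fixed $k$ remain open. We also do not determine the threshold for every family that is not closed. For the weighted problem, it would be useful to know whether every $\mu$ has a $\kappa(\mu)$-certificate. Finally, our results do not cover the advice generation problems of Trabelsi et al.

# Technical Supplement

## A Additional Material for Section 4

### Proof of Lemma 4.10

We use the following result of Feige, Lovász and Tetali (2004), in the form also used by Cardinal, Fiorini and Joret (2006).

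> For all constants $c,\eta,t_0>0$, the following problem is NP-hard. The input is an integer $t\ge t_0$ and a set system on $qt$ elements in which every set has size $q$. The task is to distinguish between two cases.
>
> **Yes:** Some $t$ sets partition the elements.
>
> **No:** For each $j\le ct$, any $j$ sets cover at most a fraction $1-(1-1/t)^j+\eta$ of the elements.

Let $\nu$ have domain $[0,y]$, and take $c=y$. Choose $t_0$ so large that the fraction in the No case is at most $1-e^{-j/t}+2\eta$.

Create $y$ rounds for each element and one agent for each set. An agent's permissible rounds are the $qy$ rounds of its elements. Its demand is $qy$ and its benefit function is $\nu_q$. A single resource is compatible with every agent. For the analysis, scale benefits so that $\nu_q(qz)=\nu(z)$. Convexity then gives $\nu_q(\ell)\le\nu(\ell/q)$ for all $\ell$.

In the Yes case, a total benefit of $t\,\nu(y)$ is attainable.

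In the No case, take any solution and put $v_i=\ell_i/(qy)$. Then $\sum_iv_i\le t$. For $\theta\in\{1/y,\dots,(y-1)/y\}$, let $S=\{i:v_i>\theta\}$. Since $|S|\le yt$, the coverage bound applies to $S$, and
$$\sum_i(v_i-\theta)_+\le t\big(1-e^{-|S|/t}+2\eta\big)-\theta|S|\le t(1-\theta+\theta\ln\theta+2\eta).$$
The last step maximizes over real values of $|S|/t$. Equivalently,
$$\sum_i(v_i-\theta)_+\le t\Big(\int_0^1\frac{(v-\theta)_+}v\,dv+2\eta\Big),$$
and this also holds for $\theta=0$.

The convex function $v\mapsto\nu(yv)$ is a non-negative combination of the functions $(v-\theta)_+$ for these values of $\theta$. Let $L$ be the sum of the coefficients, which depends only on $\nu$. The total benefit is at most
$$\sum_i\nu(yv_i)\le t\big(\Lambda(\nu)\nu(y)+2\eta L\big).$$
If $\eta<\varepsilon\nu(y)/(2L)$, an algorithm with ratio $\Lambda(\nu)+\varepsilon$ distinguishes the two cases. ∎

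## B Additional Material for Section 5

### Proof of Lemma 5.3

For $\gamma=1$, take $\Psi=\mu$ and $C_a(d)=\mu(a)-\mu(a-d)$. Now let $\gamma<1$ and $\alpha=\alpha(\gamma)$.

**Step 1: reduction to increments in $[\gamma,1]$.** Certificates with a common $\lambda$ are preserved by non-negative linear combinations. They are also preserved by the truncation $\mu(z)\mapsto\mu(\min(z,T))$. For this, truncate $\Psi$ in the same way, and for $a>T$ put $C_a(d)=C_T((d-a+T)_+)$.

Let $D(z)=\max_{z'\ge z}\delta(z')$, with $D(\rho+1)=0$. Let $\mu^\circ$ have the increments $\delta(z)/D(z)\in[\gamma,1]$, reading $0/0$ as 1. Then
$$\mu(z)=\sum_{T=1}^{\rho}\big(D(T)-D(T+1)\big)\,\mu^\circ(\min(z,T)).$$
So we may assume that $\mu(z)=\gamma z+(1-\gamma)\xi(z)$, where $\xi(0)=0$ and the increments of $\xi$ lie in $[0,1]$.

**Step 2: the certificate.** Put
$$\beta=\frac{(1-\alpha)\gamma}{1-\gamma}=\alpha+e^{-\alpha}-1,\qquad g(z)=\alpha\xi(z)-\beta z.$$
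Then $\alpha\mu(z)=\gamma z+(1-\gamma)g(z)$. The function $\xi-g$ is non-negative and non-decreasing, and the increments of $g$ are at most 1.

Let $\varphi_z$ be the upper concave hull of the points $(x,g(x))$ for integers $0\le x<z$, together with $(z,\xi(z))$. It has $\varphi_z(0)=0$. It is non-decreasing, because its last point is the highest. Define
$$F(0)=0,\qquad F(z)=\min_{0\le x<z}\big(F(x)+\xi(z)-\varphi_z(x)\big),\tag{6}$$
and set
$$\Psi(z)=\gamma z+(1-\gamma)F(z),\qquad C_a(d)=\gamma d+(1-\gamma)\big(\xi(a)-\varphi_a(a-d)\big).$$

Each $C_a$ is convex and non-negative, and it vanishes at 0. The left inequality of (5) follows from (6), and the right one follows from $\varphi_a\ge g$. Taking $x=0$ in (6) gives $F\le\xi$, so $\Psi\le\mu$. It remains to prove $F\ge g$, which is equivalent to $\Psi\ge\alpha\mu$.

We will need that $F$ is non-decreasing. Extend $\varphi_{z-1}$ horizontally to $z$ and add $\xi(z)-\xi(z-1)$. The result is concave and lies on or above all the points defining $\varphi_z$. Hence
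$$\xi(z)-\varphi_z(x)\ge\xi(z-1)-\varphi_{z-1}(x)\qquad(x\le z-1),$$
and (6) gives $F(z)\ge F(z-1)$.

**Step 3: $F(y)\ge g(y)$.** We use induction on $y$; the case $y=0$ is clear. For $1\le z\le y$, let $t_z<z$ be the left end of the last linear piece of $\varphi_z$. Let $t=t_{z^*}$ be the largest of these points, and put
$$h=g(t),\qquad c=y-\xi(y)+h,\qquad Q(z)=\int_0^z\frac{(u-c)_+}u\,du.$$

Since $\varphi_{z^*}$ is non-decreasing and equals $h$ at $t$, we have $g(x)\le h$ for all $x\le t$. In particular, $h\ge0$. The last slope of $\varphi_{z^*}$ is at most $\xi(z^*)/z^*\le1$, so $\xi(z^*)-h\le z^*-t$. As $z-\xi(z)$ is non-decreasing, it follows that $c\ge t$.

We claim that
$$F(z)\ge h+Q(z)\qquad(t\le z\le y).\tag{7}$$
The claim finishes the induction, because
$$Q(y)\ge\int_{ye^{-\alpha}}^{y}\Big(1-\frac cu\Big)du=(1-e^{-\alpha})y-\alpha c=g(y)-\alpha h.$$

We prove (7) by induction on $z$. It holds at $z=t$, since $t<y$ and $Q(t)=0$. Let $z>t$, and put $J=\xi(z)-h\ge0$ and $v=(z-c)_+$. The bound $\xi(y)-\xi(z)\le y-z$ gives $v\le J$, and $c\ge t$ gives $v+t\le z$. We show that every term in the minimum (6) is at least $h+Q(z)$.

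*Terms with $x\ge t$.* The last slope of $\varphi_z$ is
$$\frac{\xi(z)-g(t_z)}{z-t_z}\ge\frac Jz\ge\frac vz.$$
Thus $\xi(z)-\varphi_z(x)\ge(z-x)v/z\ge Q(z)-Q(x)$. Adding (7) at $x$ gives the required bound.

*Terms with $x<t$.* Put $\Delta=\varphi_z(x)-F(x)$. The term equals $h+J-\Delta$, so we need $\Delta\le J-Q(z)$. We have $Q(z)\le v^2/z\le Jv/z$. Also $v/z$ is at most both $(z-t)/z$ and $J/(t+J)$. Therefore
$$J-Q(z)\ge\max\Big(\frac{tJ}z,\ \frac{tJ}{t+J}\Big).\tag{8}$$
Let $x_0\le x<x_1$ be consecutive vertices of the hull $\varphi_z$. Either $x_1=z$ or $x_1\le t$. Put $A=F(x)-g(x_0)$. Then $A\ge0$, because $F(x)\ge F(x_0)\ge g(x_0)$.

*Case 1: $x_1=z$.* Let $V=\xi(z)-g(x_0)$. By (6) at $t$, the concavity of $\varphi_t$ and $\xi(t)\le\xi(z)$,
$$h\le F(t)\le F(x)+\frac{t-x}{t-x_0}V.$$
This rearranges to $\frac{x-x_0}{t-x_0}V-A\le J$. Using $A\ge0$, we obtain
$$\Delta=\frac{x-x_0}{z-x_0}V-A\le\frac{t-x_0}{z-x_0}J\le\frac{tJ}z.$$

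*Case 2: $x_1\le t$.* Let $\omega=(x-x_0)/(x_1-x_0)$. First,
$$\Delta=\omega\big(g(x_1)-g(x_0)\big)-A\le\omega t.$$
Second, concavity gives $\varphi_{x_1}(x)\ge\varphi_z(x)+\omega(\xi(x_1)-g(x_1))$. Combine this with $g(x_1)\le F(x_1)\le F(x)+\xi(x_1)-\varphi_{x_1}(x)$. Since $\xi-g$ is non-decreasing, we get
$$\Delta\le(1-\omega)\big(\xi(x_1)-g(x_1)\big)\le(1-\omega)\big(\xi(t)-h\big)\le(1-\omega)J.$$
The two bounds together give $\Delta\le tJ/(t+J)$.

In both cases, (8) gives $\Delta\le J-Q(z)$. This proves (7) and the lemma. ∎
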